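# Perfect Bayesian Equilibria of Periodic Double Auctions with Private Demands and a Public Total

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a periodic double auction (PDA) in which buyers with fixed demands bid for finitely many rounds against a known, adequate supply curve whose uncleared asks carry over. Each buyer knows her own demand and the total demand, but not how the rest is divided. For any prior, horizon and number of bids per round, we show that every equilibrium of a one-shot game, in which each buyer names one price, extends to a perfect Bayesian equilibrium of the PDA. We then solve this game for three or more buyers whose demands, before the total is announced, are independent with log-concave densities. On a finite price grid, it has a pure monotone equilibrium. For identically distributed demands and a continuous, strictly increasing supply curve, we construct such an equilibrium from one scalar equation. With at least two rounds, every buyer then almost surely pays at least as much as in the complete information benchmark. In large markets with linear supply, bounded demands and a high balancing price, exactly half of the benchmark saving survives.

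## I. Introduction

A double auction collects bids from buyers and asks from sellers and clears them at a common price. In a periodic double auction (PDA), the same commodity is offered in several successive rounds. A broker in a day-ahead electricity market, for example, has several chances to procure the energy for one delivery hour [2]. Spreading a purchase over the rounds lowers its cost, but rivals may take the cheap asks in the meantime. How long a broker can afford to wait depends on the demands of the other brokers, which she does not observe.

Equilibria under private information are classical for single-round double auctions [3], [4], whereas bidders for PDAs have mostly been designed by search and learning [2], [5]. Manvi and Subramanian [1] modelled the PDA as a Markov game with complete information, proposed a policy in which one buyer waits while the others buy at once, and left incomplete information open. The complete information analysis was extended to prosumers in [6]. Dynamic competition with known capacities is studied in [7], [8]. For single-round uniform-price auctions, equilibria with one price-setting firm appear in [9], and private costs are treated in [10]. The closest work on private quantities is by Fabra and Llobet [11], who solve a single-round auction with privately known capacities and find that this uncertainty mitigates market power. To our knowledge, no equilibrium of a multi-round PDA with private demands was known.

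We supply such an equilibrium, through three results.

1. For any prior, the PDA reduces to a one-shot game (Theorem V.1). The lowest bidder in that game sets the price for everyone and alone bears the cost of waiting, much like the volunteer who provides a public good in [12].
2. For three or more buyers with independent log-concave demands, the one-shot game has a pure monotone equilibrium on any finite price grid (Theorem V.2). With identical distributions and a continuous, strictly increasing supply curve, we construct the equilibrium (Theorem V.3).
3. In the latter case, with at least two rounds, privacy almost surely raises the cost of *every* buyer above the complete information benchmark, unless some buyer can deduce that she is the largest (Theorem VI.1). In large markets with linear supply, bounded demands and a high balancing price, it removes half of the saving (Theorem VI.2).

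These results rest on the following market rules. First, as in [1], sellers are represented by a known supply curve that covers the total demand, and uncleared asks carry over. Second, demands are fixed, nobody bids for more than she needs, and any shortfall is bought at a common balancing price. Third, all bids are disclosed after each round, and ties are broken in a fixed order. Finally, the total demand is public. This assumption is essential to our proofs. It idealizes the publication of aggregate load forecasts by system operators.

## II. Market Clearing Mechanism

There are $N\ge2$ buyers and $H\ge1$ rounds. Buyer $i$ needs $Q_i$ units, and $T=\sum_iQ_i$. The ask price of the $x$-th unit is $P(x)\in[0,p_{\max}]$. The function $P$ is nondecreasing and left-continuous, with $P(0)=P(0+)$. Demand left after round $H$ costs $\Psi\ge P(T)$ per unit. We work in either of two settings.

- **(G)** Bid prices lie in a finite grid that contains all values of $P$. Thus $P$ is a step function, as in [1].
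- **(C)** All prices in $[0,p_{\max}]$ are allowed, and $P$ is continuous and strictly increasing.

A buyer is *active* if her outstanding demand is positive. In each round she submits a finite list of price-quantity bids whose total is at most that demand. The length of the list may be capped at any positive integer. The units bid for form a queue in decreasing order of price, with ties ordered by buyer index.

Suppose $x$ units have been sold so far. The auction clears the first $\omega$ units of the queue, where $\omega$ is the largest volume whose last unit is bid at $P(x+\omega)$ or more. Every cleared unit costs

$$\kappa\cdot(\text{last cleared bid})+(1-\kappa)P(x+\omega),$$

where $\kappa\in(0,1]$ is fixed. The average clearing price rule of [1] is $\kappa=1/2$.

For $b\in[P(0),P(T)]$, define

$$S(b)=\max\{x\le T:P(x)\le b\},\qquad y(b)=T-S(b),\qquad \lambda(b)=\kappa b+(1-\kappa)P(S(b)).$$

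Here $y(b)$ is the excess demand at price $b$. The function $\lambda$ is strictly increasing and satisfies $\lambda(b)\le b$, with equality when $b$ is a value of $P$.

## III. The Bayesian Game Framework

The demand profile is drawn from a common prior on

$$\mathcal Q=\Big\{Q:\ \ell_i\le Q_i\le u_i,\ \sum\nolimits_iQ_i=T\Big\},\qquad \ell_i\ge0.$$

Buyer $i$ observes $Q_i$ and the bids of all past rounds. A policy maps this information to a possibly random list of bids. Each buyer minimizes her expected total payment.

**Definition III.1.** A policy profile together with beliefs is a *perfect Bayesian equilibrium* (PBE) if two conditions hold.

1. First-round beliefs are the conditional prior. Later beliefs are carried by the profiles in $\mathcal Q$ compatible with the buyer's information, and they obey Bayes' rule whenever it applies.
2. After every history, no buyer can reduce her expected remaining cost by changing her policy in the current and later rounds. In the first round, this is required for almost every demand.

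## IV. A Bidding Strategy for the Private Demand Case

We begin with a buyer who is alone in the market. If she needs $y$ units and has $k$ rounds left, then $T-y$ units have been sold. A *plan* is a sequence $y=y_0\ge y_1\ge\dots\ge y_k\ge0$ of outstanding demands. Let

$$M_k(y)=\min_{\text{plans}}\ \sum_{t=1}^k(y_{t-1}-y_t)P(T-y_t)+\Psi y_k. \tag{1}$$

The minimum exists by lower semicontinuity. Since the clearing price is never below the last cleared ask, a lone buyer cannot pay less than $M_k(y)$.

A *flat bid* is a single bid for the whole outstanding demand $r>0$. Its price $b$ is *safe* if $P(0)\le b\le P(T)$ and $y(b)<r$. The price $P(T)$ is always safe. For $k\ge1$, put

$$c_k(b)=M_{k-1}(y(b))-y(b)\lambda(b),\qquad L_k(r,b)=r\lambda(b)+c_k(b). \tag{2}$$

**Lemma IV.1.**

(a) For $y'\le y$, we have $(y-y')P(T-y)\le M_k(y)-M_k(y')\le(y-y')\Psi$.

(b) $M_k(r)/r$ is nonincreasing in $r$. Also $M_k(r)\le M_{k-1}(r)$, strictly in setting (C) when $r>0$.

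(c) $c_k(P(T))=0$, and $c_k(b)>0$ for $b<P(T)$.

(d) For $0<\alpha\le r$, the price $b=P(T-r+\alpha)$ is safe and $L_k(r,b)\le\alpha b+M_{k-1}(r-\alpha)$.

(e) $M_k(r)$ is the minimum of $L_k(r,b)$ over safe $b$.

*Proof.* (a) Replacing each $y_t$ by $\min(y_t,y')$ turns a plan for $y$ into a plan for $y'$. Each removed unit cost at least $P(T-y)$. Conversely, $y-y'$ units can be added to the first purchase of a plan for $y'$ at no more than $\Psi$ each.

(b) Multiplying a plan by a factor greater than one does not raise its unit prices. An extra round can be left empty. In (C), it can instead be used to split a purchase in two, or to replace part of the balancing purchase, which is strictly cheaper.

(c) If $b<P(T)$, then $y(b)>0$ and each of the last $y(b)$ units costs more than $b\ge\lambda(b)$.

(d) Here $\lambda(b)=b$ and $y(b)\le r-\alpha$. Apply (a) to $r-\alpha$ and $y(b)$.

(e) For safe $b$, the plans with $y_1=y(b)$ give $M_k(r)\le L_k(r,b)$. Some optimal plan buys an amount $\alpha>0$ in its first round, because empty rounds can be moved to the end and $P(T)\le\Psi$. Now use (d). ∎

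Let $b_k^*(r)$ be the highest minimizer in (e).

**Lemma IV.2.** Suppose $k$ rounds remain and all active buyers submit safe flat bids. Let the buyer who is *last* in the queue bid $b$ for $r$ units. Then the clearing price is $\lambda(b)$, all other buyers are filled, and the last buyer is left with $y(b)$ units outstanding. By bidding $b^*$ thereafter, she pays $L_k(r,b)$ in total.

*Proof.* The asks priced at most $b$ cover the total outstanding demand except for $y(b)<r$ units. Hence the last buyer absorbs the whole shortfall and still receives a positive amount. The last cleared bid is $b$, and the last cleared ask is $P(S(b))$. Her later cost is $M_{k-1}(y(b))$, by induction on $k$ and Lemma IV.1(e). ∎

This suggests the following one-shot *opening game*. Each active buyer chooses a price $b_i$ that is safe for $Q_i$, and pays

$$Q_i\,\lambda\big(\min\nolimits_jb_j\big)+c_H(b_i)\,\mathbf 1\{i\text{ is last}\}. \tag{3}$$

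The horizon enters (3) only through $c_H$, which is computed from the single-buyer problem (1). The policy we propose is to place a flat bid at an equilibrium price of the opening game. A buyer left alone then bids $b^*$.

## V. Equilibrium Analysis

A deviating buyer may split her demand over many prices, hold back quantity, or mislead her rivals about her size. The first lemma handles all these deviations together.

**Lemma V.1.** Suppose $k$ rounds remain and buyer $i$ needs $r>0$ units. For every list of bids there is a safe price $b'$, independent of the rivals' demands and bids, with the following property. If all active rivals submit safe flat bids, then the list costs $i$ at least as much as the flat bid $b'$ does in Lemma IV.2, whatever anyone does in later rounds.

*Proof.* Let $\beta(a)$ be the price of the $a$-th unit of the sorted list, with $\beta=-\infty$ beyond its end. Let $\alpha$ be the largest $a\in(0,r]$ with $\beta(a)\ge P(T-r+a)$, or $0$ if there is none. Put $\theta=\beta(\alpha+)$. Since the list is finite, every ask beyond $T-r+\alpha$ exceeds $\theta$. Define

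$$b'=\begin{cases}b_k^*(r),&\alpha=0,\\ \max\{\theta,\,P(T-r+\alpha)\},&\alpha>0.\end{cases}$$

If $\alpha>0$ and $\theta>P(T-r+\alpha)$, then $\theta<P(T)$ and $y(\theta)=r-\alpha$. In all cases, therefore, $b'$ is safe and $b'\ge\max\{\theta,P(T-r+\alpha)\}$.

Let $B$ be the lowest rival bid. The flat bid $b'$ costs $L_k(r,b')$ if $i$ is last. Otherwise $B\le b'$, and it costs $r\lambda(B)\le L_k(r,b')$.

*Case 1: the list leaves all rivals filled.* Then $i$ receives exactly $\alpha$. Any cleared amount $a>0$ satisfies $\beta(a)\ge P(T-r+a)$, so $a\le\alpha$, and clearing would not stop at $a<\alpha$. Afterwards $i$ is alone and pays at least $M_{k-1}(r-\alpha)$. Her total is at least $L_k(r,b')$ in each of the three possible situations.

- If $\alpha=0$, then $M_{k-1}(r)\ge M_k(r)=L_k(r,b')$.
- If $\alpha>0$ and $b'=P(T-r+\alpha)$, the clearing price is at least $b'$, and Lemma IV.1(d) applies.
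- If $\alpha>0$ and $b'=\theta>P(T-r+\alpha)$, a unit bid at $\theta$ was rejected. Thus the last cleared bid is at least $\theta$, the clearing price is at least $\lambda(\theta)$, and $r-\alpha=y(\theta)$.

*Case 2: some rival is not filled.* A unit bid at $B$ or more was rejected. Hence all cleared bids are at least $B$, and all remaining asks exceed $B$. The current price is then at least $\lambda(B)$, and all later prices, including $\Psi$, are at least $B$. So the list costs at least $r\lambda(B)$.

It remains to show that $i$ would not be last with the flat bid $b'$. If she would be, every rival bid precedes all her units priced at most $b'$, and in particular all her units beyond $\alpha$. The rivals' units and her first $\alpha$ units then form the head of the queue. All are priced at least $P(T-r+\alpha)$, so all clear, a contradiction. ∎

**Theorem V.1.** In setting (G) or (C), and for any prior on $\mathcal Q$, every Bayes–Nash equilibrium of the opening game is the first-round play of a PBE of the PDA with the same costs. The PBE is pure if the opening equilibrium is pure. On its path, at most one buyer is active after the first round.

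*Proof.* We specify the later rounds. Fix a history with $k$ rounds left. The total outstanding demand is public. Past bids and purchases give bounds $\underline r_j\le r_j\le\overline r_j$ on the individual outstanding demands, and the compatible profiles are exactly the points of this box with the correct sum. Let $r^\circ$ be the compatible point on the segment from $\underline r$ to $\overline r$. A *type* is a pair $(i,r_i)$ occurring in a compatible profile. Call it *high*, *low* or *reference* according as $r_i$ is above, below or equal to $r_i^\circ$.

*Beliefs.* Each type is certain of one profile. A reference type believes $r^\circ$. A high type believes that her rivals' demands form the point with the correct sum on the segment from $r^\circ_{-i}$ to $\underline r_{-i}$. A low type does the same with $\overline r_{-i}$.

Whenever Bayes' rule applies, the rivals have just placed flat bids whose quantities add up to their known total. Only one profile is then compatible with the buyer's information, so these beliefs obey the rule.

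*Policies.* Each active type either *leads*, with a flat bid at $b_k^*(r_i)$, or *follows*, with a flat bid at $P(T)$. Let $B$ be the lowest rival bid under her belief, or $P(T)$ if no rival is active. We want every active type to satisfy

$$\text{lead}\iff M_k(r_i)<r_i\lambda(B). \tag{4}$$

Among the reference types, let a largest one lead if $M_k(r_i^\circ)<r_i^\circ P(T)$, and let all others follow. This satisfies (4). Indeed, if $i$ is that largest type, then for every active $j$,

$$\lambda(b_k^*(r_i^\circ))\le M_k(r_i^\circ)/r_i^\circ\le M_k(r_j^\circ)/r_j^\circ,$$

and $b_k^*(r_i^\circ)=P(T)$ when $i$ does not lead.

High types believe that they face only low or reference types, and low types only high or reference types. Moreover, (4) makes leading less attractive when more rivals lead. Start with all high types following, and apply (4) alternately to the low and the high types. The set of leading high types grows, and the set of leading low types shrinks. Each decision depends on at most $N-1$ others, so the pointwise limit satisfies (4). The construction is Borel in the history and the type.

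*Optimality.* A lone buyer who obeys (4) bids $b_k^*$. By Lemmas IV.2 and V.1, any continuation policy costs a type at least $\min\{r_i\lambda(B),M_k(r_i)\}$ under her belief. Following costs $r_i\lambda(B)$, and leading costs at most $M_k(r_i)$. Hence (4) is optimal.

In the first round, safe flat bids have the costs (3). By Lemma V.1, every deviation is at least as costly as some safe flat bid, for every realization of the rivals' demands and bids. No such bid is profitable in an equilibrium of the opening game. ∎

First-round optimality did not use the play off the equilibrium path, so the outcome does not depend on threats.

We now solve the opening game. For the rest of the paper, $N\ge3$ and the prior is the law of independent demands conditioned on their sum $T$. The demand $Q_i$ has a log-concave density $\varphi_i$ whose support has endpoints $\ell_i<u_i\le\infty$, and $\sum\ell_i<T<\sum u_i$. Uniform, exponential and truncated normal densities are examples.

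Let $J_i$ be the interior of the range of $Q_i$ given $T$. For thresholds $m=(m_j)_{j\ne i}$, let $g_m$ be the convolution of the functions $\varphi_j\mathbf 1_{[0,m_j]}$, $j\ne i$. For $q\in J_i$,

$$F(m\mid q):=\Pr(Q_j\le m_j\text{ for all }j\ne i\mid Q_i=q)=\frac{g_m(T-q)}{g_\infty(T-q)}.$$

This is continuous in $m$, because at least two bounded densities are convolved. If all densities equal $\varphi$ and $m$ is a common threshold, then $F(\cdot\mid q)$ is the distribution function of the largest rival demand. Its density is

$$f(m\mid q)=\frac{(N-1)\varphi(m)\chi_m(T-q-m)}{g_\infty(T-q)},$$

where $\chi_m$ is the $(N-2)$-fold convolution of $\varphi\mathbf 1_{[0,m]}$.

The next lemma says that a larger buyer expects smaller rivals. It is a standard total positivity computation [13].

**Lemma V.2.** Let $q<q'$ lie in $J_i$.

(a) If $m\le m'$, then $F(m\mid q)F(m'\mid q')\le F(m\mid q')F(m'\mid q)$. In particular, $F(m\mid q)\le F(m\mid q')$.

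(b) For identical densities, $f(m\mid q')F(m\mid q)\le f(m\mid q)F(m\mid q')$.

*Proof.* Put $s=T-q'$ and $s'=T-q$. Any log-concave $\chi$ satisfies

$$\chi(s-\xi')\chi(s'-\xi)\le\chi(s-\xi)\chi(s'-\xi')\qquad(\xi\le\xi'). \tag{5}$$

Truncations and convolutions of log-concave functions are log-concave [14].

For (a), suppose first that only $m_j$ changes, and let $\chi$ be the convolution of the other factors. Integrate (5) against $\varphi_j(\xi)\varphi_j(\xi')$ over $\xi\le m_j<\xi'\le m_j'$. This gives $g_m(s')g_{m'}(s)\le g_m(s)g_{m'}(s')$. In general, we may assume $g_m(s')>0$. The ratio $g(s)/g(s')$ is then defined and does not increase as the thresholds are raised one at a time. Taking $m'=\infty$ gives the last claim.

For (b), take $\chi=\chi_m$ and $\xi'=m$ in (5), and integrate against $\varphi(\xi)$ over $\xi\le m$. ∎

**Theorem V.2.** In setting (G), with $N\ge3$ and independent log-concave demands conditioned on their total, the PDA has a pure PBE in which each buyer opens with a flat bid whose price is nonincreasing in her demand.

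*Proof.* We use the cutoff method of Athey [15]. As in [16], bids that never set the price need separate care.

Represent a nonincreasing strategy of buyer $j$ on the grid prices in $[P(0),P(T)]$ by cutoffs $\tau_j(b)$ in the closure of $J_j$: she bids at least $b$ when $Q_j\le\tau_j(b)$. The ordered cutoff vectors form a compact convex set.

Fix the rivals' cutoffs. Let $V(t\mid q)$ be the probability that all rivals bid at least $t$, and let $W(b\mid q)$ be the probability that $i$ is last with bid $b$. Both have the form $F(m\mid q)$. For $b>b'$, the expected cost (3) of $b$ minus that of $b'$ is

$$\Delta(q)=q\sum_{b'<t\le b}\delta_tV(t\mid q)+c_H(b)W(b\mid q)-c_H(b')W(b'\mid q).$$

Here $\delta_t>0$ is the increment of $\lambda$ from the preceding grid price to $t$. The thresholds of $V(t\mid\cdot)$ and $W(b\mid\cdot)$ in this formula are at most those of $W(b'\mid\cdot)$. Hence $W(b'\mid q)=0$ implies $\Delta(q)=0$. We also claim that

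$$W(b'\mid q)>0\ \text{ and }\ \Delta(q)\ge0\quad\Longrightarrow\quad\Delta(q')>0\ \text{ for all }q'>q. \tag{6}$$

The sum in $\Delta(q)$ must be positive. Otherwise $W(b\mid q)\le V(b\mid q)=0$, and $\Delta(q)<0$ by Lemma IV.1(c). By Lemma V.2(a), the ratios $V(t\mid\cdot)/W(b'\mid\cdot)$ and $W(b\mid\cdot)/W(b'\mid\cdot)$ are nondecreasing from $q$ on. Thus $\Delta/W(b'\mid\cdot)$ is strictly larger at $q'$ than at $q$, which proves (6).

Consider the nonincreasing strategies that choose an optimal safe bid for almost every $q$. This set is nonempty, because the highest optimal safe bid is nonincreasing. To see this, suppose it equals $b'$ at $q$ and $b>b'$ at $q'>q$. Both prices are safe for both demands. Then $\Delta(q)>0$, so (6) gives $\Delta(q')>0$, contradicting the optimality of $b$.

The set is also convex in the cutoffs. By (6), for each pair $b>b'$ there is at most one $q$ with $\Delta(q)=0$ and $W(b'\mid q)>0$. So at almost every $q$ where two best replies differ, the lower bid is never last, and all bids between the two are optimal. A convex combination of the cutoffs selects such a bid.

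Finally, expected costs are continuous in the rivals' cutoffs, so the best reply correspondence has a closed graph. Kakutani's theorem gives an equilibrium of the opening game, and Theorem V.1 extends it. ∎

Now consider setting (C) with a common density $\varphi$ and support endpoints $\ell<u$. Here $\lambda(b)=b$. We describe a bid by its *discount* $z=P(T)-b$, and write $c(z)$ and $y(z)$ for $c_H(b)$ and $y(b)$. A buyer's *saving* is $qP(T)$ minus her cost. A last buyer saves

$$\pi_q(z)=qz-c(z).$$

Let $G(q)=qP(T)-M_H(q)$. By Lemma IV.1(a), $c$ is continuous and $c(z)-c(z')\ge y(z')(z-z')$ for $z>z'$. Thus $c$ is increasing, and $\pi_q$ is nonincreasing on the unsafe discounts. At the smallest unsafe discount, $\pi_q$ equals $qP(T)-M_{H-1}(q)<G(q)$. Consequently $G(q)=\max_z\pi_q(z)$, and every unsafe discount has a smaller $\pi_q$ than some safe one.

The largest demand ranges from $T/N$ to $\bar q=\min\{u,\,T-(N-1)\ell\}$. A buyer can deduce that she is the largest exactly when her demand exceeds $\hat q=(T-(N-2)\ell)/2$. On $(T/N,\bar q)$, define

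$$\rho(m)=\frac{f(m\mid m)}{F(m\mid m)}=\frac{(N-1)\varphi(m)\chi_m(T-2m)}{g_m(T-m)}.$$

This function is positive and continuous below $\hat q$, and zero above $\hat q$. It is bounded outside any neighbourhood of $T/N$, because the denominator is positive and continuous on $(T/N,\min\{\hat q,\bar q\}]$.

As $m\downarrow T/N$, both convolutions are integrals over simplices of side $Nm-T$ on which $\varphi$ is nearly constant. Therefore

$$\rho(m)\sim\frac{(N-1)(N-2)}{Nm-T}. \tag{7}$$

**Theorem V.3.** Assume setting (C), $N\ge3$, and i.i.d. log-concave demands conditioned on their total. There is a nondecreasing function $z(\cdot)$ on $(T/N,\bar q]$, unique except at its jumps, such that

$$\pi_q(z(q))=G(\bar q)-\int_q^{\bar q}\big[z(t)+\rho(t)c(z(t))\big]\,dt, \tag{8}$$

$$\pi_q(z')\le\pi_q(z(q))\quad\text{for all }z'\le z(q). \tag{9}$$

Set $z(q)=0$ for $q\le T/N$. Then the flat bids $P(T)-z(Q_i)$ are the first-round play of a pure PBE. Almost surely, any buyer still active after that round is the largest one.

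Where $z$ and $c$ are smooth, (8) reads $(q-c'(z))\,z'(q)=\rho(q)c(z)$. Condition (9) determines the jumps when $c$ is not convex.

*Proof.* Write $v(q)=\pi_q(z(q))$.

*Step 1: existence.* Take $q_j=\bar q-j\delta>T/N$ and $w_j=\int_{q_{j+1}}^{q_j}\rho$. Let $z_0$ maximize $\pi_{\bar q}$. Let $z_{j+1}$ be the least $z\ge0$ with

$$\pi_{q_{j+1}}(z)+w_jc(z)\ge\pi_{q_{j+1}}(z_j). \tag{10}$$

Then $z_{j+1}\le z_j$. Restrict attention to $q_j\ge T/N+\varepsilon$, where $w_j=O(\delta)$. Minimality in (10) gives (9) at each $q_j$, up to an error $O(\delta)$.

Equality holds in (10) if $z_{j+1}>0$ or $z_j=0$. At the single possible step with $z_{j+1}=0<z_j$, it holds up to $O(\delta)$, since the approximate form of (9) gives $\pi_{q_j}(z_j)\ge-O(\delta)$. Equality means

$$\pi_{q_j}(z_j)-\pi_{q_{j+1}}(z_{j+1})=\delta z_j+w_jc(z_{j+1}).$$

By Helly's theorem, these bounded monotone step functions converge pointwise along a sequence $\delta\to0$. Summing over $j$ and applying dominated convergence gives (8) and (9).

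By (9), each $z(q)$ is safe and $v\ge0$. Hence $\rho\,c(z)$ is integrable, and (7) forces $z(q)\to0$ as $q\downarrow T/N$. Thus $v$ is absolutely continuous on $[\ell,\bar q]$, with $v'=z+\rho\,c(z)$. We read this derivative as zero below $T/N$.

*Step 2: uniqueness.* Let $\tilde z$ be another solution, with associated $\tilde v$. Wherever $v>\tilde v$, condition (9) for $\tilde z$ forces $z>\tilde z$, and so $v'\ge\tilde v'$. A positive difference would therefore persist up to $\bar q$, where the difference is zero. By symmetry, $v=\tilde v$. Differentiating gives $z=\tilde z$ almost everywhere, and hence at all continuity points.

*Step 3: ties.* If $z$ is a positive constant on an interval, then $v'=z$ there, so $\rho=0$ there. Thus $z$ is strictly increasing below $\hat q$ wherever it is positive. Given any buyer's demand, almost surely no rival has the same demand, and no two demands exceed $\hat q$. Ties at a positive discount therefore have probability zero. If all discounts are zero, everyone is filled. This proves the last claim of the theorem.

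*Step 4: imitating another demand.* We follow the verification argument of [17]. Fix a demand $q$ and put

$$U(m)=F(m\mid q)\,\pi_q(z(m))+q\int_m^{\bar q}z(t)f(t\mid q)\,dt.$$

By Step 3, the prescribed bid saves $U(q)$ in expectation. Since $\pi_q(z(m))=v(m)+(q-m)z(m)$ and $F$ is continuous, the product rule for Stieltjes measures gives

$$dU(m)=F(m\mid q)(q-m)\,dz(m)+c(z(m))\big[\rho(m)F(m\mid q)-f(m\mid q)\big]\,dm.$$

Both terms vanish for $m\le T/N$. For $m>T/N$, Lemma V.2(b) shows that both are nonnegative when $m<q$ and nonpositive when $m>q$. Hence $U(m\pm)\le U(q)$ for all $m$.

*Step 5: arbitrary discounts.* Given a discount $\zeta$, choose $m\in[\ell,\bar q]$ with $z(t)<\zeta$ for $t<m$ and $z(t)\ge\zeta$ for $t>m$. Even if all ties favour the deviator, she saves at most

$$F(m\mid q)\,\pi_q(\zeta)+q\int_m^{\bar q}z(t)f(t\mid q)\,dt. \tag{11}$$

We have $\pi_m(\zeta)\le v(m)$. For $m<\bar q$, this follows from (9) and the continuity of $v$. For $m=\bar q$, it follows from $v(\bar q)=G(\bar q)$. Continuity also gives $\pi_m(z(m\pm))=v(m)$.

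Now write $\pi_q(\zeta)=\pi_m(\zeta)+(q-m)\zeta$. This is at most $\pi_q(z(m-))$ if $q\le m$, and at most $\pi_q(z(m+))$ if $q>m$. So (11) is at most $U(m-)$ or $U(m+)$, and hence at most $U(q)$.

We have found an equilibrium of the opening game, and Theorem V.1 completes the proof. ∎

## VI. Comparison with Complete Information

When demands are public, every type in the proof of Theorem V.1 is a reference type. That proof then shows that it is an equilibrium for a largest buyer to bid $b^*$ and for all others to bid $P(T)$. We call this the *benchmark*.

The benchmark has the structure proposed in [1], but uses the optimal plan (1) in place of the stepping rule of that paper. The change is needed. With two rounds, unit asks at prices $1,9,10$, and a lone buyer who needs three units, the rule of [1] pays $18+10=28$, while the optimum is $1+20=21$.

In setting (C), let $z^*(q)=P(T)-b_H^*(q)$ and $Q_{\max}=\max_iQ_i$. In the benchmark, the largest buyer saves $G(Q_{\max})$, and every other buyer $j$ saves $Q_jz^*(Q_{\max})$. In the equilibrium of Theorem V.3, the corresponding savings are $v(Q_{\max})$ and $Q_jz(Q_{\max})$.

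**Theorem VI.1.** Under the assumptions of Theorem V.3, let $H\ge2$. Almost surely, the following holds in the equilibrium of that theorem. If $Q_{\max}>\hat q$, every buyer pays her benchmark cost. If $Q_{\max}<\hat q$, every buyer pays strictly more.

*Proof.* The function $G=\max_z\pi_q(z)$ is convex in $q$. Outside a countable set, $z^*(q)$ is the unique maximizer and $G'(q)=z^*(q)$. Since $Q_{\max}$ has a density, we consider only such $q$. Condition (9) gives $z(q)\le z^*(q)$.

If $q>\hat q$, then $\rho$ vanishes on $(q,\bar q)$, and (8) yields

$$v(q)\ge G(\bar q)-\int_q^{\bar q}z^*(t)\,dt=G(q).$$

Hence $z(q)=z^*(q)$ and $v(q)=G(q)$.

Now let $T/N<q<\min\{\hat q,\bar q\}$. We have $z^*(q)>0$, because $M_H(q)<M_1(q)\le qP(T)$. Suppose $z(q)=z^*(q)$. By (8) and monotonicity, for $t>q$,

$$v(t)\ge G(q)+(t-q)z^*(q)+c(z^*(q))\int_q^t\rho.$$

On the other hand, $G(t)=G(q)+(t-q)z^*(q)+o(t-q)$. Since $\rho$ is positive and continuous at $q$, this gives $v(t)>G(t)$ for $t$ close to $q$, which is impossible. Thus $z(q)<z^*(q)$ and $v(q)<G(q)$. ∎

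Each buyer bids higher in the hope that a rival will do the waiting. The largest buyer ends up waiting anyway, but at a worse price. The direction of this effect agrees with the single-round findings of [11].

For a linear curve $P(x)=p_0+\gamma x$ with $\gamma>0$, the loss can be measured exactly. Let $H\ge2$ and $\eta=\gamma(H-1)/H$. If $\Psi\ge P(T)+\gamma\bar q$, then $M_1(q)=qP(T)$ for $q\le\bar q$. Induction on the number of rounds then gives, for $q\le\bar q$ and $z\le\gamma\bar q$,

$$G(q)=\frac{\eta q^2}{2},\qquad z^*(q)=\eta q,\qquad c(z)=\frac{z^2}{2\eta}. \tag{12}$$

**Theorem VI.2.** Fix $H\ge2$, a linear supply curve with slope $\gamma>0$, and a log-concave density $\varphi$ with bounded support $[\ell,u]$. For each $N$, assume setting (C) and $\Psi\ge P(Nu)+\gamma u$. Demands are drawn independently from $\varphi$, and their total is announced. For every $q\in(\ell,u)$, as $N\to\infty$, the expected saving of a buyer with demand $q$, averaged over the total, tends to

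$$\eta uq\ \text{ in the benchmark},\qquad\qquad \tfrac12\,\eta uq\ \text{ in the equilibrium of Theorem V.3}.$$

*Proof.* Let $R$ be the largest rival demand. It tends to $u$ in probability, which gives the benchmark limit by (12).

Write $z_T$ for the equilibrium discount when the total is $T$, so that $0\le z_T\le\eta u$. By (9) and (12), $z_T$ is continuous. The scheme (10) therefore converges everywhere, and $z_T(m)$ is Borel in $(T,m)$. Put $A_N(q)=\mathbb E[z_T(R)\mid Q_1=q]$.

We first show that

$$\sup_{q,q'}|A_N(q)-A_N(q')|\to0. \tag{13}$$

Given $R$, the quantity $T-q-R$ is a sum of $N-2$ independent variables with density $\varphi$ truncated at $R$. For $R\ge(\ell+u)/2$, their standard deviation is at least some fixed $\sigma>0$. A log-concave density on the line is at most the reciprocal of its standard deviation [18, Lemma 5.5]. Shifting a unimodal density by $d$ changes its law by at most $|d|$ times its maximum, in total variation. Hence replacing $q$ by $q'$ changes the law of $(T,R)$ by at most

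$$\frac{u-\ell}{\sigma\sqrt{N-2}}+\Pr\big(R<(\ell+u)/2\big),$$

which proves (13).

Let $s_N(q)$ be the expected equilibrium saving. The buyer could choose discount zero and save $qA_N(q)$. She could also choose $z^*(q)$ and save at least $G(q)$ in every state. In equilibrium she saves $qz_T(R)$ when $R>q$, and at most $G(q)$ when $R<q$. Therefore

$$qA_N(q)\le s_N(q)\le G(q)+\eta u^2\Pr(R>q), \tag{14}$$

$$G(q)\le s_N(q)\le qA_N(q)+G(u)\Pr(R<q). \tag{15}$$

Let $q\uparrow u$ in (14) with $N$ fixed. Together with (13), this gives $\sup_qA_N(q)\le\eta u/2+o(1)$.

For fixed $q<u$, (15) gives $A_N(q)\ge\eta q/2-o(1)$. Since $q$ may be arbitrarily close to $u$, (13) shows that $A_N\to\eta u/2$ uniformly. The outer bounds on $s_N$ in terms of $A_N$ now give $s_N(q)\to\eta uq/2$. ∎

The factor one half does not depend on the horizon, the slope or the density.

## VII. A Numerical Example

Take three buyers with exponential demands, $T=1$, $H\ge2$, and linear supply with $\Psi\ge P(1)+\gamma$. Then $\hat q=1/2$, and $\rho(q)=2/(3q-1)$ on $(1/3,1/2)$. Writing $z=\eta\zeta$, equation (8) becomes

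$$(q-\zeta)\,\zeta'=\frac{\zeta^2}{3q-1},\qquad\zeta(1/2)=1/2.$$

This equation is linear for $1/(3q-1)$ as a function of $t=1/\zeta$. Its solution is

$$q=\frac13+\frac{t^3}{3\,(54e^{t-2}-t^3-3t^2-6t-6)},\qquad t\ge2.$$

For $q\le1/3$ the discount is zero, and for $q\ge1/2$ it equals the benchmark discount $\eta q$. Table I lists the first-round discount between these two ranges.

**Table I. First-round discount, in units of $\eta$**

| Largest demand | 0.335 | 0.382 | 0.416 | 0.464 | 0.500 |
|---|---|---|---|---|---|
| Benchmark | 0.335 | 0.382 | 0.416 | 0.464 | 0.500 |
| Private demands | 0.100 | 0.200 | 0.250 | 0.333 | 0.500 |

The discount vanishes as the three demands become equal, because each buyer is then almost certain that someone else is larger.

## VIII. Conclusion

When the total demand is public, equilibria of a PDA with private demands can be obtained from a single-buyer dynamic program and a one-shot contest over who waits. For three or more buyers with independent log-concave demands, this gives pure perfect Bayesian equilibria for every horizon and every number of bids per round, in the two settings of Theorems V.2 and V.3. In the symmetric continuous setting, it also gives an exact comparison with complete information.

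We do not claim that the PDA has no other equilibria, and Section VI compares two specified ones. Uncertain total demand, scarce supply and strategic sellers remain open. The first of these needs a new idea, since a buyer who does not know the total cannot tell how much excess demand a given price will leave.
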